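# ONE ROW SUFFICES: AN ELEMENTARY PROOF OF PLANTED RECOVERY FOR LOW-BIT SAMPLED GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main guarantee for the AngularQ training rule states that, in a Gaussian teacher–student model, a vanishing surrogate gradient certifies recovery of the teacher's binary code. Its original proof combines a Brascamp–Lieb-type inequality with an enumeration of all ternary vectors. We give a short, self-contained proof that uses neither. After conditioning on the two codes, we examine a single embedding row and control its signs by a second-moment calculation and induction. The argument also strengthens the theorem. The sample requirement $n\gtrsim\alpha_U\big(N/\log(eN)+\log(2N/\beta)\big)$ becomes $n\ge400\,\alpha_U\log(2/\beta)$, where $\alpha_U$ bounds the spectral norm of the data Gram matrix and $\beta$ is the failure probability. This requirement is independent of the embedding dimension $N$ and has optimal order.

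## 1 INTRODUCTION

A layer with binary weights and activations has a piecewise constant loss, so it is trained with a surrogate gradient. Since the surrogate is not the derivative of that loss, its zeros need their own justification. A planted model makes the issue precise: *can the surrogate vanish while the student's code differs from the teacher's?*

Planted models have been used to study straight-through estimators at the population level (Yin et al., 2019) and with finitely many samples (Jeong et al., 2025). For the unified sampled gradient of AngularQ, Anonymous (2026, Theorem 2.2) shows that such false stationarity is unlikely. That proof, the only one we know, treats every possible difference of two codes. It bounds each cancellation probability by the Gaussian Hölder inequality of Chen et al. (2015), a form of the geometric Brascamp–Lieb inequality, and then sums over ternary vectors. Further related work is discussed in Appendix 4.

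**The Proposed Argument.** Only the realized difference of the codes matters. As in the original proof, stationarity forces student and teacher to give the same score to every input. Now pick one embedding row on which their codes disagree. The scores can match only if this row cancels all the others, which prescribes its sign on all $n$ inputs.

We impose these signs one at a time. A Gaussian vector subject to $k$ sign constraints becomes an ordinary Gaussian vector once at most $k$ directions are resampled. While $k$ is small compared with $n/\alpha_U$, resampling barely changes its inner product with a typical input. Some further prescribed sign therefore fails with probability at least $1/10$, and repetition gives exponential decay.

**Scope and Organization.** Section 2 states the theorem, and Section 3 compares the two proofs. The complete proof is in Section 5.1. The material after it, on near stationarity and sharpness, is not needed for the theorem.

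**Notations.** We write $\mathbb S^{p-1}$ for the unit sphere, $\Pi_w^\perp=I_p-ww^\top$ for $w\in\mathbb S^{p-1}$, and $\Phi$ for the standard normal distribution function. The map $\mathtt{sign}$ acts on each coordinate.

## 2 STATIONARITY AND RECOVERY UNDER A RANDOM SIGN EMBEDDING

We use the model of Anonymous (2026). The embedding $\mathcal G\in\mathbb R^{N\times p}$ has independent standard Gaussian rows $g_1^\top,\dots,g_N^\top$. The inputs $x_1,\dots,x_n$, the student $w$, and the teacher $w^\star$ are unit vectors fixed independently of $\mathcal G$, and $|w^\top x_i|<1$ for all $i$. Their inner products with the rows are almost surely nonzero, so we take all signs to be $\pm1$. The two scores on input $i$ are

$$
z_i=\frac1N\mathtt{sign}(\mathcal Gw)^\top\mathtt{sign}(\mathcal Gx_i),\qquad
z_i^\star=\frac1N\mathtt{sign}(\mathcal Gw^\star)^\top\mathtt{sign}(\mathcal Gx_i).
$$

For an observation map $f$ and a loss $\ell$, the training objective is $\mathcal L_{\mathcal G}(w)=n^{-1}\sum_i\ell(f(z_i),f(z_i^\star))$. With $\kappa_{\mathcal G}=\sqrt{2/\pi}$, its *unified sampled gradient* is

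$$
\widehat\nabla\mathcal L_{\mathcal G}(w)=\frac{\kappa_{\mathcal G}}{nN}\Pi_w^\perp\mathcal G^\top c,\qquad
c=\sum_{i=1}^n b_i\,\mathtt{sign}(\mathcal Gx_i),\qquad
b_i=\frac{\partial_s\ell(f(s),f(z_i^\star))|_{s=z_i}}{\sqrt{1-(w^\top x_i)^2}}. \tag{1}
$$

The condition on the loss is the original one.

**Assumption 2.1.** *Neither $f$ nor $\ell$ depends on $\mathcal G$. For each $t\in[-1,1]$, the derivative $\partial_s\ell(f(s),f(t))$ exists for $s$ in a neighborhood of $[-1,1]$. On $[-1,1]$ it is negative for $s<t$, zero for $s=t$, and positive for $s>t$.*

**Theorem 2.1** (Planted Recovery at Every Embedding Dimension)**.** *In the model above, let $p\ge2$, $N\ge1$, $X=[x_1,\dots,x_n]$, and $\alpha_U\ge\lambda_{\max}(X^\top X)$. Suppose that Assumption 2.1 holds, $\beta\in(0,1)$, and*

$$
n\ge400\,\alpha_U\log\frac2\beta. \tag{2}
$$

*Then, outside an event of probability at most $\beta$,*

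$$
\widehat\nabla\mathcal L_{\mathcal G}(w)=0\quad\Longrightarrow\quad\mathtt{sign}(\mathcal Gw)=\mathtt{sign}(\mathcal Gw^\star).
$$

*Proof.* See Section 5.1. □

Theorem 2.2 of Anonymous (2026) has the same conclusion under the condition

$$
n\ge C\alpha_U\left(\frac N{\log(eN)}+\log\frac{2N}\beta\right) \tag{3}
$$

for an unspecified universal constant $C$. With $C=400$, condition (3) implies (2), so the original theorem follows at full strength.

## 3 COMPARISON AND DISCUSSION

**What Becomes Simpler.** Table 1 lists the steps of both proofs. The first is a condensed version of the original argument, and the others are replaced or removed.

Table 1: The two proofs of planted recovery.

| Step | Anonymous (2026, Section 10.3) | Section 5.1 |
|---|---|---|
| Stationarity gives equal scores | Finite range and positivity, for a factored operator | The same two ideas, for the vector $c$ |
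| Code differences | All $3^N-1$ nonzero ternary vectors | One row where the codes differ |
| Cancellation probability | Gaussian Hölder inequality and a central binomial estimate | A second moment and induction |
| Final bound | Sum over support sizes, then a supremum split at $\sqrt N$ | No further estimate |

**Sample Complexity.** Since $n=\operatorname{tr}(XX^\top)\le p\,\alpha_U$, condition (3) can hold only when $N/\log(eN)\le p/C$. Condition (2) allows arbitrarily large embeddings. The next result shows that, for every $N\ge2$, the order $\alpha_U\log(1/\beta)$ is necessary in the worst case for small $\beta$.

**Proposition 3.1** (Sharpness)**.** *Let $\alpha,r\ge1$ and $N\ge2$ be integers, and set $n=\alpha r$ and $p=r+2$. There is an instance with $\lambda_{\max}(X^\top X)=\alpha$ in which, for every loss satisfying Assumption 2.1, the implication in Theorem 2.1 fails with probability at least $e^{-2}\,2^{-n/\alpha}$.*

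*Proof.* See Section 5.2. □

**Concluding Remarks.** A wrong code can be stationary only if one embedding row realizes a sign pattern dictated by the remaining rows. The probability of such a pattern decays exponentially in $n/\alpha_U$, however many rows there are. This explains both the short proof and the absence of $N$ from (2).

# APPENDIX

## 4 AN OVERVIEW OF RELATED ARGUMENTS

**The Original Recovery Proof.** The model, the recovery statement, and its near-stationary extension are due to Anonymous (2026). So are the two observations in Step 1 below: the coefficient vector has finite range, and its pairing with the code difference is a sum of nonnegative terms. Freezing all summands but one, as in Step 2, is a standard anti-concentration device.

**Gaussian Sign Patterns.** Without conditioning, the exponential bound of Lemma 5.1 is known. Theorem 1(i) of Chen et al. (2015), applied to half-lines, bounds the probability of each sign pattern by $2^{-n/\alpha}$, which has a better constant than ours. Lemma 5.1 contributes an elementary proof that also accommodates conditioning on the codes. Becchetti et al. (2026) use a different Gaussian coupling to study the rank of random sign-feature matrices for pairwise separated inputs.

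**Coupling and Greedy Selection.** Comparing a conditioned measure with the original one by a coupling is the idea behind the transportation method of Marton (1986) and Talagrand (1996). For the cones considered here the coupling is explicit, so no transportation inequality is needed. Choosing on the order of $n/\alpha$ vectors one at a time by averaging also appears in restricted invertibility (Spielman & Srivastava, 2012).

## 5 TECHNICAL PROOFS

### 5.1 Proof of Theorem 2.1

**Auxiliary Lemma.** By a *half-space* we mean a set $\{u\in\mathbb R^p:a^\top u>0\}$ with normal $a\ne0$.

**Lemma 5.1** (Sign Patterns in a Cone)**.** *Let $v_1,\dots,v_n\in\mathbb S^{p-1}$ satisfy $\sum_i(v_i^\top u)^2\le\alpha\|u\|_2^2$ for all $u$, and set $m=n/(40\alpha)$. Let $g$ be a standard Gaussian vector conditioned to lie in a nonempty intersection of $k\ge1$ half-spaces. Then*

$$
\mathbb P\big(v_i^\top g>0\text{ for all }i\big)\le0.9^{\,m-k}.
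$$

*Proof.* The claim is trivial for $k\ge m$. We use downward induction on $k$, so let $k<m$.

Let $P$ be the orthogonal projection onto the span of the $k$ normals. Take an independent standard Gaussian vector $h$ and set

$$
g'=(I_p-P)g+Ph.
$$

Before conditioning, the direction of $Pg$, the length of $Pg$, and the vector $(I_p-P)g$ are independent. The conditioning involves only the first of these, so the other two keep their laws. Hence $g'$ is an unconditioned standard Gaussian vector, and

$$
\mathbb E\|g-g'\|_2^2=\mathbb E\|Pg\|_2^2+\mathbb E\|Ph\|_2^2=2\operatorname{rank}P\le2k.
$$

If $v_i^\top g>0$, then $v_i^\top g'>-1$ or $v_i^\top(g-g')>1$. By Markov's inequality,

$$
\frac1n\sum_{i=1}^n\mathbb P(v_i^\top g>0)
\le\Phi(1)+\frac1n\,\mathbb E\sum_{i=1}^n\big(v_i^\top(g-g')\big)^2
\le\Phi(1)+\frac{2\alpha k}n<0.85+0.05.
$$

Thus $\mathbb P(v_i^\top g>0)<0.9$ for some $i$. If this probability is zero, we are done. Otherwise, conditioning on $v_i^\top g>0$ adds one half-space, and the induction hypothesis gives the bound $0.9\cdot0.9^{\,m-k-1}$. □

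**Main Argument.** Let $\delta=\mathtt{sign}(\mathcal Gw)-\mathtt{sign}(\mathcal Gw^\star)$, so that

$$
N(z_i-z_i^\star)=\delta^\top\mathtt{sign}(\mathcal Gx_i). \tag{4}
$$

*Step 1: stationarity forces equal scores.* The vector $c$ in (1) is a function of finitely many signs, so it takes values in a finite deterministic set. For each nonzero $c_0$ in that set, $\Pi_w^\perp\mathcal G^\top c_0\sim\mathcal N(0,\|c_0\|_2^2\,\Pi_w^\perp)$ is almost surely nonzero, because $p\ge2$. Outside a null event, $\widehat\nabla\mathcal L_{\mathcal G}(w)=0$ therefore implies $c=0$. By (1) and (4),

$$
\delta^\top c=N\sum_{i=1}^n b_i(z_i-z_i^\star). \tag{5}
$$

Assumption 2.1 makes the $i$-th term positive unless $z_i=z_i^\star$. Hence $c=0$ implies $z_i=z_i^\star$ for all $i$.

*Step 2: different codes rarely have equal scores.* Condition on the values of $\mathtt{sign}(\mathcal Gw)$ and $\mathtt{sign}(\mathcal Gw^\star)$, suppose they differ, and fix $j$ with $\delta_j\ne0$. This conditioning restricts each row separately to an intersection of two half-spaces, so the rows remain independent. Condition also on every row other than $g_j$. By (4), all scores agree exactly when

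$$
\operatorname{sign}(g_j^\top x_i)=\sigma_i:=-\frac1{\delta_j}\sum_{l\ne j}\delta_l\operatorname{sign}(g_l^\top x_i)\qquad\text{for all }i,
$$

where the numbers $\sigma_i$ are now fixed. This has probability zero unless every $\sigma_i$ is $\pm1$. In that case the unit vectors $v_i=\sigma_ix_i$ satisfy $\sum_i(v_i^\top u)^2=\|X^\top u\|_2^2\le\alpha_U\|u\|_2^2$, and Lemma 5.1 applies to $g_j$ with $k=2$. Averaging over the conditioning and using $0.9\le e^{-1/10}$ gives

$$
\mathbb P\big(\delta\ne0\text{ and }z_i=z_i^\star\text{ for all }i\big)\le0.9^{\,n/(40\alpha_U)-2}\le2e^{-n/(400\alpha_U)}. \tag{6}
$$

Under (2), this is at most $\beta$. Together with Step 1, this proves the theorem. □

#### 5.1.1 Extension to Near Stationarity

Estimate (6) also yields Theorem 10.1 of Anonymous (2026), with $N$ removed from the sample requirement. The deduction follows theirs.

**Corollary 5.1** (Recovery from a Small Gradient)**.** *In the setting of Theorem 2.1, suppose that for some $\mu_\ell>0$,*

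$$
(s-t)\,\partial_s\ell(f(s),f(t))\ge\mu_\ell(s-t)^2\qquad\text{for all }s,t\in[-1,1].
$$

*Assume $n\ge400\,\alpha_U\log(4/\beta)$ and $\tau:=\sqrt{p-1}-\sqrt N-\sqrt{2\log(2/\beta)}>0$. Then, with probability at least $1-\beta$,*

$$
\|\mathtt{sign}(\mathcal Gw)-\mathtt{sign}(\mathcal Gw^\star)\|_2\le\frac{nN^3}{\kappa_{\mathcal G}\mu_\ell\tau}\,\big\|\widehat\nabla\mathcal L_{\mathcal G}(w)\big\|_2.
$$

*On this event, the codes coincide whenever the right-hand side is less than $2$.*

*Proof.* For a standard Gaussian $d\times N$ matrix $A$ with $d\ge N$, and for $t>0$, one has $\mathbb P(\sigma_{\min}(A)<\sqrt d-\sqrt N-t)\le e^{-t^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). In an orthonormal basis of $w^\perp$, the map $\Pi_w^\perp\mathcal G^\top$ is such a matrix with $d=p-1$. Combining this with (6), with probability at least $1-\beta$ we have $\|\Pi_w^\perp\mathcal G^\top c\|_2\ge\tau\|c\|_2$, and either $\delta=0$ or some score differs.

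If $\delta=0$, there is nothing to prove. Otherwise, since $\delta\in\{0,\pm2\}^N$, identity (4) gives $|z_i-z_i^\star|\ge2/N$ for some $i$. By (5) and $\|\delta\|_2^2\le4N$,

$$
\|\delta\|_2\|c\|_2\ge\delta^\top c\ge N\mu_\ell\sum_i(z_i-z_i^\star)^2\ge\frac{4\mu_\ell}N\ge\frac{\mu_\ell}{N^2}\|\delta\|_2^2.
$$

Thus $\|c\|_2\ge\mu_\ell\|\delta\|_2/N^2$, and (1) gives the stated bound. The last claim holds because a nonzero $\delta$ has norm at least $2$. □

#### 5.1.2 Remarks on the Scope of the Result

As in the original theorem, the student is fixed independently of the embedding. Neither theorem covers a student chosen after seeing $\mathcal G$, or asserts that training converges. The original proof also establishes an intermediate statement about all ternary vectors simultaneously (Anonymous, 2026, Eq. (61)). That statement is not part of the recovery theorem, and we neither use nor reprove it.

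### 5.2 Proof of Proposition 3.1

Take as inputs the coordinate vectors $e_1,\dots,e_r$, each repeated $\alpha$ times, so that $\lambda_{\max}(X^\top X)=\alpha$. Place $w$ and $w^\star$ in the span of $e_{r+1},e_{r+2}$, at angle $2\pi/N$. The projection of each row onto this plane has a uniform direction, so the codes disagree in each coordinate independently with probability $2/N$. They disagree in exactly two coordinates with probability one if $N=2$, and with probability

$$
\binom N2\Big(\frac2N\Big)^2\Big(1-\frac2N\Big)^{N-2}=\frac{2(N-1)}N\Big(1+\frac2{N-2}\Big)^{-(N-2)}\ge e^{-2}
$$

if $N>2$.

The signs in the first $r$ columns of $\mathcal G$ are independent fair signs, independent of both codes. Given exactly two disagreements, the two nonzero terms in (4) therefore cancel for every input with probability $2^{-r}$. In that event every $b_i$ is zero, so the sampled gradient vanishes although the codes differ. □
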